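# ON THE MINIMAX COST OF EDGE EFFECTS IN DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

We find the minimax mean integrated square error, with remainder $o(n^{-1})$, for densities in a Sobolev ball of integer order $s\ge1$ on an interval, when only the derivatives of order less than $r\le s$ are assumed to agree at the endpoints. It equals Pinsker's bound plus $\{(s-r)^2/2s-1-\gamma_s\}/n$, where $\gamma_s>0$ is given by an explicit integral. The expansion is attained by a nonlinear series estimator which uses the parameters of the ball. A corresponding result holds in Gaussian white noise.

*Key words and phrases.* Density estimate; edge effect; mean integrated square error; Pinsker's bound; second order minimax risk.

**1. Introduction.** Hall (1981), correcting a claim of Walter and Blum (1979), showed that the mean integrated square error (MISE) of a Fourier series density estimate is governed by the endpoints. If the derivatives of order less than $r$ agree there and the $r$th does not, the best rate is $n^{-(2r+1)/(2r+2)}$, however smooth the density may be. Since periodicity can seldom be assumed, it is natural to ask how much of this loss is due to the estimator and how much is unavoidable.

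First order theory cannot measure the unavoidable part. Pinsker (1980) found the leading term of the minimax risk over ellipsoids in Gaussian noise, and Efromovich and Pinsker (1982) did so for periodic densities. Nussbaum (1985) obtained the same constant in regression without periodicity. The boundary must therefore be sought in the next term. Allard (2025) gives a second term in the Gaussian model on domains of dimension at least three, where the boundary contributes more than $n^{-1}$. On an interval it contributes exactly order $n^{-1}$, and so does the gap between linear and nonlinear estimation. To our knowledge the coefficient of $n^{-1}$ has not been determined before, even for periodic functions in white noise.

We shall determine it for Sobolev balls of every integer order $s$ and for each of Hall's boundary conditions. It follows that giving up periodicity altogether costs $\{s/2+o(1)\}/n$, which is the variance of $s/4$ of a parameter at each end. The main work is to find the gain from nonlinearity. Under Pinsker's Gaussian prior the Sobolev norm fluctuates, whereas over the ball it is bounded. An estimator can exploit this by comparing the observed energy in different frequency bands. The best use of these comparisons leads to a matrix problem, which we solve in closed form. The link between second order risk and least Fisher information goes back to Levit (1980) and Bickel (1981). Our lower bound uses integration by parts in the manner of the van Trees inequality (Gill and Levit (1995)).

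**2. The minimax risk.** Fix integers $s\ge1$ and $0\le r\le s$, and numbers $Q>0$ and $b>0$. If $r\ge s-1$ we also allow $b=0$. Let $H_r$ consist of the functions in the Sobolev space $H^s(0,1)$ with $f^{(i)}(0)=f^{(i)}(1)$ for $0\le i<r$. Let $\mathcal F$ be the set of densities $f\in H_r$ with

$$\int_0^1 (f^{(s)})^2+b\int_0^1(f-1)^2\le Q .$$

Put $R_n=\inf_{\hat f}\sup_{f\in\mathcal F}E\int(\hat f-f)^2$, the infimum being over all estimators based on an independent sample $X=(X_1,\dots,X_n)$. Define

$$N=\{Q(s+1)(2s+1)n/(s\pi^{2s})\}^{1/(2s+1)},$$

so that $sN/\{(s+1)n\}$ is Pinsker's bound. Write $D(x)=x^s$ and $\lambda=1-D$ on $[0,1]$, and set

$$A_0=D^3,\quad A_1=D^3(2-D),\quad A_2=D^5(2-D)^2,\qquad \alpha_i=\int_0^1A_i,\quad I_i(t)=\int_0^1\frac{A_i}{t^2+D^2},$$

$$\gamma_s=\frac{2(\alpha_0+\alpha_2)}{\alpha_1}+\frac4\pi\int_0^\infty\log\frac{t^4I_1(t)^2+t^2I_0(t)I_2(t)}{\alpha_1^2}\,dt. \tag{1}$$

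THEOREM 1. *Under the conditions above, as $n\to\infty$,*

$$nR_n=\frac{sN}{s+1}+\frac{(s-r)^2}{2s}-1-\gamma_s+o(1).$$

*Moreover $0<\gamma_s\le1/5$, and $1/42\le\gamma_1\le3/35$.*

The case $r=s$, $b=0$ is the classical periodic ball. With no boundary conditions, the second term is negative for $s\le2$ and positive for $s\ge3$. We make no claim when $b=0$ and $r\le s-2$.

THEOREM 2. *Suppose $b>0$ and that we observe $f(x)\,dx+n^{-1/2}dB(x)$ on $[0,1]$, where $B$ is Brownian motion. The minimax MISE over $\{f\in H_r:\int(f^{(s)})^2+b\int f^2\le Q\}$ is*

$$n^{-1}\{sN/(s+1)+(s-r)^2/2s-\gamma_s+o(1)\}.$$

The proofs occupy the remaining sections.

**3. Linear series estimators.** Let $\mathcal L_r$ be the self-adjoint operator of the form $\int(f^{(s)})^2$ on $H_r$. Denote its eigenvalues by $0=\mu_0\le\mu_1\le\cdots$ and its orthonormal eigenfunctions by $\phi_0=1,\phi_1,\dots$. Put $a_j=(b+\mu_j)^{1/2}$. Our condition on $b$ ensures that $a_1>0$. Define

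$$\kappa=(\pi N)^{-s},\qquad D_j=\min(1,\kappa a_j),\qquad \lambda_j=1-D_j,\qquad x_j=D_j^{1/s}.$$

For a function $h$ on $[0,1]$ we write $h_j=h(x_j)$.

LEMMA 1. (a) $a_j^{1/s}=\pi j+O(1)$.

(b) *The $\phi_j$ are uniformly bounded. With $\omega_j=\mu_j^{1/2s}$ and suitable phases $c_j$,*
$$\int|\phi_j^2-1-\cos(2\omega_jx+c_j)|\,dx=O(1/j).$$

(c) $\sum_{j\ge1}\lambda_j^2=N\int\lambda^2+(s-r)^2/2s-1+o(1)$.

The methods behind (b) and (c) are those of Birkhoff (1908) and Krein (1953). For $r=0$ see also Adcock (2011).

PROOF. (a) When $r=s$ we have $\mu_j=(2\pi\lceil j/2\rceil)^{2s}$. Since $H_s$ has finite codimension in $H_r$, the min-max principle gives (a).

(b) An eigenfunction has the form $A\cos(\omega x+c)+p(\omega x)+p^*(\omega(1-x))$, where $p$ and $p^*$ are exponentially decaying solutions of $(-1)^sp^{(2s)}=p$. Each boundary condition, imposed or natural, involves derivatives of a single order. The conditions therefore read

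$$\mathcal B(p,p^*)=O(|A|)+O(e^{-c'\omega}|(p,p^*)|)$$

for some $c'>0$ and a fixed linear map $\mathcal B$ on a finite-dimensional space.

This map is injective. Otherwise $p(x)$ for $x>0$ and $p^*(-x)$ for $x<0$ would form an $L^2$ eigenfunction of the self-adjoint operator on $\mathbb R\setminus\{0\}$ having the same conditions at $0\pm$. Its dilates would be eigenfunctions with distinct eigenvalues, hence mutually orthogonal, contradicting the continuity of dilation. Thus $|(p,p^*)|\le C|A|$ for large $\omega$. Normalization gives $A^2=2+O(1/\omega)$, and (b) follows.

(c) Let $\Xi(\mu)$ be the eigenvalue counting function of $\mathcal L_0$ minus that of $\mathcal L_r$, so that $0\le\Xi\le r$. Give $H^s$ the squared norm $\int(f^{(s)})^2+t\int f^2$. Let $\rho_i$ represent the functional $f^{(i)}(1)-f^{(i)}(0)$, for $i<r$, and let $\Gamma(t)$ be the Gram matrix of the $\rho_i$. Orthogonal projection onto $H_r$ shows that

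$$(\mathcal L_0+t)^{-1}-(\mathcal L_r+t)^{-1}=\sum_{i,k}(\Gamma^{-1})_{ik}\,\rho_i\otimes\rho_k .$$

Also $\Gamma'_{ik}(t)=-\int\rho_i\rho_k$. Taking traces,

$$\int_0^\infty\Xi(\mu)(\mu+t)^{-2}d\mu=-(\log\det\Gamma)'(t).$$

Stretching the interval to length $\ell=t^{1/2s}$ gives $\Gamma_{ik}(t)=\ell^{i+k+1}t^{-1}\Gamma^{(\ell)}_{ik}$, where $\Gamma^{(\ell)}$ is the corresponding matrix for $(0,\ell)$ with $t=1$. As $\ell\to\infty$, this converges to the positive definite Gram matrix for two half-lines. Indeed, smooth cutoffs varying on the scale $\ell$ transfer functions in either direction, preserve their boundary values, and increase norms by at most a factor $1+O(1/\ell)$.

Hence $\det\Gamma(t)\sim Ct^{-\sigma_r}$, where $\sigma_r=r-r^2/2s$. Integrating the trace identity from $T$ to $tT$ gives

$$\int_0^\infty\Xi(T\mu)\{(\mu+1)^{-1}-(\mu+t)^{-1}\}\,d\mu\to\sigma_r\log t\qquad(T\to\infty).$$

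By uniqueness of the Stieltjes transform, $\Xi(T\,\cdot)$ converges weak-* in $L^\infty$ to the constant $\sigma_r$. The function $(1-\mu^{1/2})_+^2$ has an integrable derivative. So $\sum_{j\ge0}\lambda_j^2$ for $\mathcal L_0$ exceeds the same sum for $\mathcal L_r$ by $\sigma_r+o(1)$. For $r=s$ the sum is $N\int\lambda^2+o(1)$, by the trapezoidal rule. Finally $\sigma_s-\sigma_r=(s-r)^2/2s$ and $\lambda_0\to1$. ∎

By (a), $N^{-1}\sum_{x_j<1}h_j=\int h+O(1/N)$ for piecewise Lipschitz $h$. For $j\ge1$ put

$$\theta_j=n^{1/2}\int f\phi_j,\qquad y_j=n^{-1/2}\sum_i\phi_j(X_i),\qquad z_j=y_j-\theta_j.$$

The estimator $1+n^{-1/2}\sum\delta_j\phi_j$ has $n\,\mathrm{MISE}=E|\delta-\theta|^2$. The Sobolev constraint becomes

$$\sum\kappa^2a_j^2\theta_j^2\le q,\qquad q=n\kappa^2Q=N\int\lambda D .$$

Pinsker's linear rule is $\delta_j=\lambda_jy_j$. For $s=1$, $r=b=0$ and integer $N$, it is the Cesàro mean of cosine estimators in Hall's Theorem 4. Set

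$$L=q+\sum_{j\ge1}\lambda_j^2=sN/(s+1)+(s-r)^2/2s-1+o(1).$$

We must prove that $nR_n-L\to-\gamma_s$.

From now on vectors are indexed by $1\le j\le J=\lfloor N+N^{2/3}\rfloor$, and are multiplied coordinatewise. For random scalars or vectors, $O$ and $o$ refer to the $L^p$ norm of the Euclidean length, for every finite $p$. Define

$$Z(h)=(2N)^{-1/2}\sum h_j(z_j^2-1),\qquad \varepsilon=\|f-1\|_2^{1/2}.$$

LEMMA 2. *The following hold uniformly in $f\in\mathcal F$, in nonrandom vectors $g,g'$, and in uniformly bounded weights $h,h'$.*

(a) $\langle g,z\rangle=O(|g|)$, $z=O(N^{1/2})$ *and* $Z(h)=O(1)$.

(b) $\sum|Ez_j^2-1|\le C\varepsilon\log N$.

(c) $E\langle g,z\rangle\langle g',z\rangle=\langle g,g'\rangle+O(\varepsilon|g||g'|)$, $E\langle g,z\rangle Z(h)=o(|g|)$, *and*
$$EZ(h)Z(h')=N^{-1}\sum h_jh'_j+O(\varepsilon)+o(1).$$

PROOF. The norm $\|f'\|_2$ is bounded on $\mathcal F$, so $\|f-1\|_\infty\le C\varepsilon$. Hence the covariance matrix $V$ of $z$ satisfies $\|V-1\|\le C\varepsilon$.

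Let $t_j$ and $t_j'$ be the absolute values of $\int e^{2i\omega_jx}(f-1)$ and $\int e^{2i\omega_jx}f'$. By Lemma 1(b),

$$|Ez_j^2-1|\le t_j+C\varepsilon/j+\theta_j^2/n .$$

The number of $\omega_j$ in any unit interval is bounded, so Bessel's inequality gives $\sum t_j^2\le C\varepsilon^4$ and $\sum t_j'^2\le C$. Integration by parts gives $t_j\le C(\varepsilon+t'_j)/j$. Use the first bound for $j\le\varepsilon^{-2}$ and the last for larger $j$. The Cauchy–Schwarz inequality then proves (b).

We use Rosenthal's inequality for martingales in Hilbert space (Pinelis (1994)). For $p\ge2$, the $L^p$ norm of the maximal partial sum is at most $C_p$ times the sum of two $L^p$ norms: that of the square root of the total conditional variance, and that of the largest increment.

Let $\psi_i$ be the centred vector $(\phi_j(X_i))_j$, so that $|\psi_i|^2\le CN$. The first two bounds in (a) are immediate. Next,

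$$\sum h_jz_j^2=n^{-1}\sum_i\langle\psi_i,h\psi_i\rangle+2n^{-1}\sum_i\Big\langle\psi_i,h\sum_{l<i}\psi_l\Big\rangle .$$

The first term is $\operatorname{tr}hV+O(Nn^{-1/2})$. The second is a martingale with total conditional variance $O(N)$ and largest increment $O(Nn^{-1/2})$, so it is $O(N^{1/2})$. It is uncorrelated with $z$, and its covariance with the corresponding term for $h'$ is $2(1-1/n)\operatorname{tr}hVh'V$. Together with (b), this proves (a) and (c). ∎

We shall use the statistic $\xi(h)=(2N)^{-1/2}\sum h_j(D_jy_j^2-1)$. It decomposes as

$$\xi(h)=m(h)+(2/N)^{1/2}\langle hD\theta,z\rangle+Z(Dh),\qquad m(h)=(2N)^{-1/2}\sum h_j(D_j\theta_j^2-\lambda_j). \tag{2}$$

**4. A matrix problem.** Divide $(0,1]$ into the intervals $\Delta_k=((k-1)/K,k/K]$, $1\le k\le K$. Suppose that $d_k$ and $K^{1/2}u_k$ both lie between the mean and the maximum of $D$ on $\Delta_k$. Write $d=\operatorname{diag}(d_k)$ and $u=(u_k)$.

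LEMMA 3. *There is a positive definite matrix $\Sigma$, with inverse $M$, such that:*

(a) $S=\Sigma-d(2-d)$ *is nonnegative definite, and $Su=0$;*

(b) *the quadratic form $G=MdM-d$ vanishes on $u^\perp$;*

(c) $\|\Sigma\|$ *and $\|M\|$ are bounded by a constant depending only on $s$;*

(d) $\gamma^{(K)}\equiv2\operatorname{tr}d(\Sigma-2+M)\to\gamma_s$ *as $K\to\infty$.*

PROOF. Put $p=d^{1/2}u$, $c=(2-d)p$, $\alpha=\langle p,c\rangle$ and $\Pi=1-cp^T/\alpha$. Define

$$Y_0=(\Pi^Td^2\Pi)^{1/2},\qquad Y=Y_0+pp^T/\alpha,\qquad M=d^{-1/2}Yd^{-1/2}.$$

Then $Y_0c=0$ and $Yc=p$. The quantities $|c|$, $|d^{-1}p|$ and $1/\alpha$ are bounded uniformly in $K$. For any vector $v$ we have $|Y_0v|=|d\Pi v|$, and

$$\langle p,v\rangle=\langle d^{-1}p,dv\rangle=\langle c,Yv\rangle .$$

It follows that $C^{-1}|dv|\le|Yv|\le C|dv|$. The matrix square root is monotone, so $C^{-1}d\le Y\le Cd$. This proves (c). If $v\perp p$ then $|Yv|=|dv|$, which proves (b).

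The identity $Yc=p$ is equivalent to $Su=0$. The matrix $Y_1=(2-d)^{-1}-pp^T/\alpha$ is nonnegative definite by the Cauchy–Schwarz inequality, and it equals $(2-d)^{-1}\Pi$. Since $d(2-d)\le1$,

$$|Y_0v|=|d\Pi v|\le|(2-d)^{-1}\Pi v|=|Y_1v|.$$

Hence $Y_0\le Y_1$, that is, $Y\le(2-d)^{-1}$. This proves (a).

For (d), start from

$$Y_0^2=d^2-\{p(d^2c)^T+(d^2c)p^T\}/\alpha+|dc|^2pp^T/\alpha^2. \tag{3}$$

Using $Y^{-1}p=c$ and $Y_0Y^{-1}=1-pc^T/\alpha$, we obtain $\operatorname{tr}d\Sigma=\operatorname{tr}d^2Y^{-1}=\operatorname{tr}Y_0+|dc|^2/\alpha$. Also $\operatorname{tr}dM=\operatorname{tr}Y_0+|p|^2/\alpha$. Therefore

$$\gamma^{(K)}=2(|p|^2+|dc|^2)/\alpha+4\operatorname{tr}(Y_0-d).$$

The formula $\int_0^\infty\log\{(t^2+y^2)/(t^2+d^2)\}dt=\pi(y-d)$, for scalars $y,d\ge0$, gives

$$\operatorname{tr}(Y_0-d)=\pi^{-1}\int_0^\infty\log\Phi(t)\,dt,\qquad \Phi(t)=\det(t^2+Y_0^2)/\det(t^2+d^2).$$

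Write $[v,w]=\langle v,(t^2+d^2)^{-1}w\rangle$. By (3), $\Phi$ reduces to a $2\times2$ determinant, namely

$$\Phi(t)=\{t^4[p,c]^2+t^2[p,p][dc,dc]\}/\alpha^2 .$$

The inner products here converge, as Riemann sums, to the integrals in (1). Uniformly in $K$ we have $t^4/(1+t^2)^2\le\Phi(t)\le C$, and (3) gives $\log\Phi(t)=O(t^{-2})$ for large $t$. Dominated convergence completes the proof. ∎

Since $M\ge uu^T/\langle u,\Sigma u\rangle$ and $(\Sigma-1)u=-(1-d)^2u$, the identity $\Sigma-2+M=(\Sigma-1)M(\Sigma-1)$ yields in the limit

$$\gamma_s\ge2\alpha_1^{-1}\int D^3\lambda^4>0 .$$

For $s=1$ this lower bound is $1/42$.

**5. Nonlinear series estimators.** Fix $K$ and $0<\eta<1$. Let $d_k$ be the mean of $D$ on $\Delta_k$, put $u_k=K^{-1/2}d_k$, and take $M$ and $G$ from Lemma 3. Put $A=(1-\eta)M-1$. Then

$$G_\eta\equiv Ad+dA+AdA=(1-\eta)^2G-(2\eta-\eta^2)d$$

is negative definite on $u^\perp$.

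Let $h_k=K^{1/2}D1_{\Delta_k}/d_k$ for $1\le k\le K$, so that $\sum u_kh_k=D$. Let $h_0$ be the weight vector equal to $D_j$ for $j\le N^{1/4}$ and zero otherwise. Write $\xi_k=\xi(h_k)$, $\xi=(\xi_1,\dots,\xi_K)$ and $\bar\xi=(\xi_0,\xi)$. Use the same notation for $m$, and for

$$U(h)=(2N)^{-1/2}\sum h_j(y_jz_j-1).$$

Our estimator is

$$\delta=\{\lambda+(2/N)^{1/2}H\}\,y,\qquad H=\tau\Big\{\xi_0h_0-\sum_{k=1}^K d_k(A\xi)_kh_k\Big\},\qquad \tau=\min(1,N^{1/10}/|\bar\xi|),$$

with $\delta_j=0$ for $j>J$. The term $\xi_0h_0$ serves to reduce the risk at densities far from uniform.

PROPOSITION 1. $\limsup(nR_n-L)\le-\gamma_s$.

PROOF. Until the last paragraph, constants may depend on $K$ and $\eta$. Put

$$\sigma=q-\sum_{j\ge1}D_j^2\theta_j^2\ge0 .$$

By Lemma 2(b), the linear rule has risk $L-\sigma+O(\varepsilon\log N)$. The Sobolev constraint gives $\sigma\ge cN^{-1/3}\sum_{j>J}\theta_j^2$. Since $\sum\lambda_jD_j=q+O(1)$, it follows that

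$$|\langle u,m\rangle|=|m(D)|\le CN^{-1/6}(1+\sigma). \tag{4}$$

Also $\sum_{j\le N^{1/4}}D_j^2\theta_j^2\le CN^{1/2}(1+|m_0|)$. Bounding the remaining coefficients by the Sobolev constraint, we obtain

$$\varepsilon^4=\|f-1\|_2^2\le CN^{-1/2}(1+|m_0|). \tag{5}$$

Let $\mathcal D$ be the loss of $\delta$ minus that of the linear rule. Since $y(\lambda y-\theta)=yz-Dy^2$,

$$\mathcal D=4U(H)-4\xi(H)+2N^{-1}\sum H_j^2/D_j+2(2/N)^{1/2}\xi(H^2/D).$$

The vector $H^2/D$ is a combination of $h_0,\dots,h_K$ with coefficients bounded by $C\tau^2|\bar\xi|^2$. Moreover $KN^{-1}\sum_{x_j\in\Delta_k}D_j=d_k+O(N^{-1/3})$. Using $\tau^2\le\tau$ and $\tau|\bar\xi|\le N^{1/10}$, we find

$$\mathcal D\le2\tau\{\langle\xi,G_\eta\xi\rangle-2\langle A\xi,dU\rangle+2\xi_0U_0-2\xi_0^2\}+CN^{-1/3}\tau|\bar\xi|^2. \tag{6}$$

We first locate the densities at which the risk can be large. For some $c>0$ we have $G_\eta\le-c+Cuu^T$. Also

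$$\langle u,\xi\rangle^2\le C|\bar\xi|\,(|m(D)|+|\xi-m|).$$

Thus (6) implies

$$\mathcal D\le-c\tau|\bar\xi|^2+CN^{1/10}|m(D)|+C|\bar U|^2+C|\xi-m|^2 .$$

By (2), Lemma 2 and the bound $|D\theta|^2\le q$, both $\bar U$ and $\bar\xi-\bar m$ are $O(1)$. Further, $\tau|\bar\xi|^2\ge|\bar\xi|-1$. Combining these facts with (4) and (5), we have, for large $n$ and all $f\in\mathcal F$,

$$E|\delta-\theta|^2-L\le C-\sigma/2-c|\bar m| .$$

It therefore suffices to consider sequences of densities along which $\sigma$ and $\bar m$ are bounded.

Along such a sequence $\varepsilon\log N\to0$, $m(D)\to0$, $\bar\xi=O(1)$ and $U_0=o(1)$. We may therefore replace $\tau$ by $1$ in the expectation of (6), and $\limsup\langle m,G_\eta m\rangle\le0$. By Lemma 2, $EU\to0$ and $E\xi-m\to0$, and statistics from different blocks are asymptotically uncorrelated. Within block $k$,

$$\operatorname{Var}\xi_k=\frac K{Nd_k^2}\sum_{x_j\in\Delta_k}D_j^4(1+2\theta_j^2)+o(1),$$

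$$\operatorname{Cov}(\xi_k,U_k)=\frac K{Nd_k^2}\sum_{x_j\in\Delta_k}D_j^3(1+\theta_j^2)+o(1).$$

Boundedness of $m_k$ implies $KN^{-1}\sum_{x_j\in\Delta_k}D_j^2(1+\theta_j^2)\to d_k$. On the block, $D_j/d_k=1+O(1/k)$. Consequently

$$\operatorname{Var}\xi_k=d_k(2-d_k)+O(1/K)+o(1),\qquad \operatorname{Cov}(\xi_k,U_k)=1+O(1/k)+o(1),$$

where the constants in the $O$ terms depend only on $s$.

Now let $n\to\infty$ and then $\eta\to0$. This gives

$$\limsup(nR_n-L)\le2\operatorname{tr}Gd(2-d)-4\operatorname{tr}d(M-1)+\frac CK\sum|G_{kk}|+C\sum\frac{d_k|(M-1)_{kk}|}k,$$

with $C$ independent of $K$. By Lemma 3(a) and (b), $\operatorname{tr}GS=0$. Hence $\operatorname{tr}Gd(2-d)=\operatorname{tr}d(M-\Sigma)$, and the first two terms sum to $-\gamma^{(K)}$. The matrix $G$ has rank at most two and bounded norm, so the third term is $O(1/K)$. Finally,

$$\sum d_k(M-1)_{kk}^2\le\operatorname{tr}d(M-1)^2\le\|M\|\gamma^{(K)},\qquad \sum d_k/k^2\le K^{-1}(1+\log K),$$

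so the last term tends to zero by the Cauchy–Schwarz inequality. Let $K\to\infty$. ∎

**6. Bayes estimators.** We perturb Pinsker's prior so that its energy fluctuations have a prescribed covariance and its total energy is almost constant.

Let $\mathcal H$ consist of the functions $Dh$ with $h$ piecewise Lipschitz, and put $\mathcal H_0=\lambda\mathcal H$. In $L^2(0,1)$ define

$$u_k=\|D1_{\Delta_k}\|,\qquad e_k=D1_{\Delta_k}/u_k,$$

so that $D=\sum u_ke_k$. Choose $g_1,\dots,g_K\in\mathcal H_0$ with $\langle g_k,e_l\rangle=\delta_{kl}$, and a nonnegative definite $K\times K$ matrix $S$ with $Su=0$. Define operators on $L^2(0,1)$ by

$$Ph=\sum_k g_k\langle e_k,h\rangle,\qquad \tilde Sh=\sum_{k,l} S_{kl}g_k\langle g_l,h\rangle,$$

$$\tilde\Sigma=1-\lambda^2+(1-P)\lambda^2(1-P^T)+\tilde S.$$

Then $\tilde\Sigma-1$ has finite rank, and its range lies in $\mathcal H_0$.

PROPOSITION 2. *If $\tilde\Sigma$ is invertible, then*

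$$\liminf(nR_n-L)\ge-2\operatorname{tr}D(\tilde\Sigma-2+\tilde\Sigma^{-1}).$$

PROOF. *The prior.* We use only the coordinates with $\lambda_j>0$, and set the other $\theta_j$ to zero. Take independent $\zeta_j\sim N(0,\lambda_j/D_j)$ and an independent vector $W\sim N(0,S)$. Let $m^0(h)$ denote $m(h)$ evaluated at $\zeta$. For bounded $h$, both $m^0(h)$ and its gradient $(2/N)^{1/2}hD\zeta$ are $O(1)$. Put

$$\chi=\sum_k\{W_k-m^0(e_k)\}\,g_k/(\sqrt2\,\lambda),\qquad e=|D\zeta(1+N^{-1/2}\chi)|^2-q .$$

Expand $e$ using $\sum h_jD_j\zeta_j^2=\sum h_j\lambda_j+(2N)^{1/2}m^0(h)$. The terms of order $N^{1/2}$ cancel, because

$$m^0(D)+\sqrt2\int\lambda D\chi=\langle u,W\rangle=0 .$$

So $e$ is a polynomial, with bounded coefficients, in $W$ and finitely many variables $m^0(h)$. Define

$$\theta=\zeta\,(1+N^{-1/2}\chi+N^{-1}\rho D),\qquad \rho=-(e+N^{-1/4})\Big/\Big(2\int\lambda D^2\Big).$$

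Then

$$|D\theta|^2=q-N^{-1/4}+O(N^{-1/2}),\qquad |\theta|^2/n=O(N^{-s-1}\log N),\qquad \theta-\zeta=O(1). \tag{7}$$

The Jacobian $\partial\theta/\partial\zeta$ is $\operatorname{diag}(1+N^{-1/2}\chi+N^{-1}\rho D)$ plus a matrix of rank at most $K+1$ and norm $O(1)$.

Let $\vartheta$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Draw the sample from

$$f=1+\vartheta(N^{5/4}|\theta|^2/n)\,n^{-1/2}\sum\theta_j\phi_j ,$$

and continue to write $z=y-\theta$. For large $n$ this $f$ is always a density between $1/2$ and $2$. By (7), outside an event of probability smaller than every power of $1/N$, the cutoff equals $1$ and $f\in\mathcal F$. All the quantities below have polynomially bounded moments, so that event contributes negligibly. Estimators may be projected onto the bounded convex set $\mathcal F$. Hence, with $w=\theta-\lambda y=D\theta-\lambda z$,

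$$nR_n\ge E|\theta-E(\theta\mid X)|^2-o(1)=E|w|^2-E|E(w\mid X)|^2-o(1). \tag{8}$$

By (7) and Lemma 2(b), $E|w|^2=L+o(1)$. It remains to find $E(w\mid X)$.

*The score.* Outside the negligible event, the likelihood score for $\theta$ is $\tilde z_j=n^{-1/2}\sum_i\phi_j(X_i)/f(X_i)$. Rosenthal's inequality gives, conditionally on $\theta$,

$$\tilde z-z=O\{N^{1/2}\|f-1\|_2+(N/n)^{1/2}\}=o(1).$$

For $h\in\mathcal H_0$ put

$$\nu(h)=(2N)^{-1/2}\sum h_j\zeta_jz_j/\lambda_j,\qquad\text{and let}\qquad \beta=\sum_k\nu(g_k)e_k .$$

Both $\nu(h)$ and its gradient in $\zeta$, with $X$ held fixed, are $O(1)$. Let $\mathcal G$ be the gradient in $\zeta$ of the joint log density. The chain rule gives

$$\mathcal G=-D\zeta/\lambda+z+N^{-1/2}(\chi z-\sqrt2\,D\beta\zeta)+o(1). \tag{9}$$

The terms involving $\rho$ are $O(N^{-1/2})$, since $\langle D\zeta,\tilde z\rangle=O(N^{1/2})$. For any vector field $V(\zeta,W,X)$ that is polynomial in $(\zeta,W)$, integration by parts gives

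$$E\{\operatorname{div}_\zeta V+\langle V,\mathcal G\rangle\mid X\}=0. \tag{10}$$

Write $T\approx T'$ if $E(T-T'\mid X)=o(1)$. By (10), $\lambda\mathcal G\approx0$, while by (9),

$$\lambda\mathcal G=-w+N^{-1/2}\{\chi(D\zeta+\lambda z)-\sqrt2\,\lambda D\beta\zeta\}+o(1). \tag{11}$$

In particular $\lambda\mathcal G+w=O(1)$.

Let $T$ be any of $W_k$, $m^0(e_k)$ and $\nu(g_k)$. Applying (10) coordinatewise gives $E(T\mathcal G+\nabla T\mid X)=0$. It follows that $N^{-1/2}Thw\approx0$ for bounded $h$. Substituting $\zeta=\lambda y+w+O(1)$ and $z=Dy-w$ in (11), we conclude that

$$E(w\mid X)=(2/N)^{1/2}Dy\,E(F\mid X)+o(1),\qquad F=\sqrt2\,\lambda\chi-\lambda^2\beta. \tag{12}$$

The random function $F$ lies in a fixed finite-dimensional space.

*The conditional mean of $F$.* We need three identities. First take $V=(2N)^{-1/2}\lambda h\zeta$ in (10), with $h\in\mathcal H$. By (9),

$$\operatorname{div}V+\langle V,\mathcal G\rangle=-m^0(h)+\nu(\lambda^2h)-\int\lambda^2h\beta+o(1),$$

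so that

$$m^0(h)\approx\nu((1-P)\lambda^2h). \tag{13}$$

Next take $V=(2N)^{-1/2}Dhz$, with $h\in\mathcal H_0$. Since $z=y-\theta$, the form of the Jacobian gives

$$\operatorname{div}V=-(2N)^{-1/2}\sum D_jh_j(1+N^{-1/2}\chi_j)+o(1).$$

By (9) and Lemma 2(a), $\operatorname{div}V+\langle V,\mathcal G\rangle=Z(Dh)-\nu(D^2h)+o(1)$. Thus

$$Z(Dh)\approx\nu(D^2h). \tag{14}$$

Finally, the likelihood score for $W_k$ is $\nu(g_k)+o(1)$. Writing $\tilde W=\sum W_kg_k$, Gaussian integration by parts in $W$ gives

$$\langle\tilde W,h\rangle\approx\nu(\tilde Sh). \tag{15}$$

Now insert the definition of $\theta$ in (2). For $h\in\mathcal H_0$,

$$\xi(h)=m^0((1-P^T)h)+\langle\tilde W,h\rangle+\nu(2\lambda Dh)+Z(Dh)+o(1). \tag{16}$$

Since $2\lambda D+D^2=1-\lambda^2$, relations (13)–(16) show that $\xi(h)\approx\nu(\tilde\Sigma h)$. For any $g\in L^2$ they also give

$$\langle F,g\rangle=\langle\tilde W,g\rangle-m^0(P^Tg)-\nu(P\lambda^2g)\approx\nu((\tilde\Sigma-1)g)\approx\xi((1-\tilde\Sigma^{-1})g).$$

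The last quantity is a function of $X$, and so it equals $E(\langle F,g\rangle\mid X)+o(1)$.

By Lemma 2, the four terms in (16) are asymptotically centred and uncorrelated. Their limiting covariance operators are $(1-P)\lambda^2(1-P^T)$, $\tilde S$, $2\lambda D$ and $D^2$, which sum to $\tilde\Sigma$. Also $N^{-1}\sum h_jD_j^2y_j^2=\int hD+o(1)$ for piecewise Lipschitz $h$. Therefore (12) yields

$$E|E(w\mid X)|^2\to2\operatorname{tr}D(1-\tilde\Sigma^{-1})\tilde\Sigma(1-\tilde\Sigma^{-1}),$$

and the result follows from (8). ∎

PROOF OF THEOREM 1. Apply Lemma 3 with $d_k=\langle e_k,De_k\rangle$ and the present $u_k$, and take $S$ from that lemma. Suppose for the moment that $g_k=e_k$, so that $P$ is an orthogonal projection. Let $\Sigma^\flat$ act as $\Sigma$ on the span of the $e_k$, and as the identity on its orthogonal complement. Then

$$2\operatorname{tr}D\{\Sigma^\flat-2+(\Sigma^\flat)^{-1}\}=\gamma^{(K)}.$$

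Let $v$ be the function equal to $1-\lambda^2-d_k(2-d_k)$ on $\Delta_k$, so that $\|v\|_\infty\le C/K$. Direct calculation gives

$$\tilde\Sigma-\Sigma^\flat=PvP+Pv(1-P)+(1-P)vP,$$

whose Hilbert–Schmidt norm is $O(K^{-1/2})$.

Of the $e_k$, only $e_K$ fails to lie in $\mathcal H_0$. We take for $g_K$ a multiple of $e_K1_{(0,1-t)}$, normalized so that $\langle g_K,e_K\rangle=1$. For small enough $t$ the Hilbert–Schmidt bound is preserved.

By Lemma 3(c), for large $K$ the spectra of $\Sigma^\flat$ and $\tilde\Sigma$ lie in a fixed compact subset of $(0,\infty)$. On such operators the functional

$$\{\operatorname{tr}D(\Sigma-2+\Sigma^{-1})\}^{1/2}=\|(\Sigma^{1/2}-\Sigma^{-1/2})D^{1/2}\|_{\rm HS}$$

is Lipschitz in the Hilbert–Schmidt norm. Proposition 2 therefore gives

$$\liminf(nR_n-L)\ge-\gamma^{(K)}-O(K^{-1/2}).$$

Letting $K\to\infty$ and using Proposition 1 proves the expansion.

For the upper bound on $\gamma_s$, apply Proposition 2 with $K=1$, $S=0$ and $g_1$ proportional to $\lambda^2D$. It gives $\gamma_s\le2\bar d\,k^2/(1-k)$, where

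$$k=\frac{\int\lambda^4D^2}{\int\lambda^2D^2}=\frac{12s^2}{(5s+1)(6s+1)}\le\frac25,\qquad \bar d=\frac{\int\lambda^4D^3}{\int\lambda^4D^2}=\frac{2s+1}{7s+1}\le\frac38 .$$

This bound is at most $1/5$, and equals $3/35$ when $s=1$. The lower bounds were obtained in Section 4. ∎

PROOF OF THEOREM 2. The $z_j$ are now independent standard normal variables. Lemma 2 holds with $\varepsilon=0$, the score is exactly $z$, and no cutoff is needed. The coefficient with $j=0$ is unknown and is included among the coordinates, which increases $L$ by $\lambda_0^2=1+o(1)$. The arguments of Sections 5 and 6 are otherwise unchanged. ∎
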